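# A Short Proof of the Excess Risk Bounds for Deep Classifiers under Local Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Wang, Sun and Cheng (2023) state upper and lower bounds for the excess risk of a deep ReLU plug-in classifier trained on labels released by randomized response. We give an elementary, self-contained proof of both bounds, with the same exponents, logarithmic factor and dependence on the privacy parameter $\epsilon$. It uses no chaining, peeling, approximate multiplication networks or quoted approximation theorem. The original statement needs a correction: we show that its upper bound is false for the prescribed network width, and we prove it for a smaller width. We also make explicit the nondegeneracy conditions for the lower bound.

## 1 Introduction

Label differential privacy (Chaudhuri & Hsu, 2011; Ghazi et al., 2021) protects the labels of a training set whose features are public. For binary labels, the basic local mechanism is randomized response (Warner, 1965), which flips each label independently. It multiplies the conditional mean of a label by $\kappa_\epsilon=(e^\epsilon-1)/(e^\epsilon+1)$, so one expects $n$ private labels to be worth about $n\kappa_\epsilon^2$ clean ones.

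Several works quantify the cost of local privacy in classification. Berrett & Butucea (2019) treat private features and labels, and Zhao et al. (2025) treat private labels when the feature density is bounded below. The main result of Xu et al. (2023), their Theorem 2, concerns least squares over sparse ReLU networks with an arbitrary feature distribution. Its upper bound combines peeling, a chaining inequality of Shen & Wong (1994), and the entropy and approximation theorems of Schmidt-Hieber (2020). Its lower bound adapts Audibert & Tsybakov (2007).

Much of the work in such a proof lies in the approximation theorem. The usual construction locates the input in a grid, retrieves Taylor coefficients, evaluates monomials by approximate multiplication, and repairs the cell boundaries (Yarotsky, 2017; Schmidt-Hieber, 2020; Lu et al., 2021). Schmidt-Hieber's regression bound carries a factor $\log^3 n$, which is too large to give the rate claimed by Xu et al. For fully connected networks, Ou & Bölcskei (2024) remove all logarithms for univariate Lipschitz functions, and Nagler (2026) does so for all Hölder classes by a finer encoding of the coefficients.

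We keep the usual division into approximation, estimation and testing, and prove each part directly.

1. **Approximation.** The network reads the binary digits of its input. A Taylor polynomial is a polynomial in these digits, so one ReLU layer evaluates it. The coefficients are stored along orbits of a zigzag map, and a shift of the grid disposes of the cell boundaries.
2. **Estimation.** One exponential moment over a finite set of rounded networks replaces chaining and peeling.
3. **Testing.** The lower bound uses finitely supported distributions, which reduces it to one affinity computation.

Most ingredients have precedents. Digit extraction goes back to Bartlett et al. (1998) and was used for approximation by Yarotsky (2018). Multiplying by a bit with one ReLU, and trading weight size for extra layers, are standard in that literature. The shifted grid appears in Voigtlaender & Petersen (2019), and storage in a chaotic orbit in Piantadosi (2018) and Boué (2019). The finite-class argument follows Barron (1991), with the parameter count of Schmidt-Hieber (2020). The comparison inequality and the bump family come from Audibert & Tsybakov (2007), and the testing argument is that of Assouad and Le Cam (see Yu, 1997). Our contributions are the short construction assembled from these ideas, the resulting proof, and the correction to the width.

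Section 2 fixes the setting and Section 3 treats estimation. Section 4 gives the network construction, the main theorem and the counterexample to the original width. The Appendix contains all proofs.

### 1.1 Notation

We write $\sigma(u)=\max\{u,0\}$, $\mathbf 1=(1,\dots,1)$, $\operatorname{sign}(0)=1$, and $I(\cdot)$ for an indicator. The function $\bar f=\sigma(f)-\sigma(f-1)$ is $f$ clipped to $[0,1]$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed parameters $\beta,p,M,c,\gamma$ and on constants in the hypotheses. They do not depend on $n$, the network size or the distribution, nor on $\epsilon$ unless it is declared fixed. We assume $n\ge3$.

## 2 Preliminaries

### 2.1 Binary Classification

Let $(\boldsymbol X,Y)\in[0,1]^p\times\{-1,1\}$ have law $\pi$, feature marginal $\mu$ and regression function $\eta(\boldsymbol x)=\mathbb P(Y=1\mid\boldsymbol X=\boldsymbol x)$. The risk $R(s)=\mathbb P(s(\boldsymbol X)\ne Y)$ is minimized by $f^*=\operatorname{sign}(\eta-1/2)$. Conditioning on $\boldsymbol X$ gives

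$$D(s):=R(s)-R(f^*)=\int|2\eta-1|\,I(s\ne f^*)\,d\mu. \tag{1}$$

**Assumption 1.** *(Low noise) For given $c>0$ and $\gamma\in(0,\infty]$, we have $\mu(|2\eta-1|\le t)\le ct^\gamma$ for all $t\in[0,1)$.*

For $\gamma=\infty$, expressions in $\gamma$ are read as limits.

### 2.2 Deep Neural Network and Function Class

The class $\mathcal F(L,N,P,B,V)$ consists of the ReLU networks $f$ on $[0,1]^p$ with at most $L$ hidden layers, at most $N$ units per layer, at most $P$ nonzero parameters, all parameters in $[-B,B]$, and $\|f\|_\infty\le V$.

For $\beta>0$, the Hölder norm is

$$\max_{|\boldsymbol\alpha|\le\lfloor\beta\rfloor}\|\partial^{\boldsymbol\alpha}f\|_\infty+\max_{|\boldsymbol\alpha|=\lfloor\beta\rfloor}\sup_{\boldsymbol x\ne\boldsymbol y}\frac{|\partial^{\boldsymbol\alpha}f(\boldsymbol x)-\partial^{\boldsymbol\alpha}f(\boldsymbol y)|}{\|\boldsymbol x-\boldsymbol y\|_2^{\beta-\lfloor\beta\rfloor}}.$$

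Let $\mathcal P_{\gamma,\beta}$ be the set of laws that satisfy Assumption 1 and whose $\eta$ has Hölder norm at most $M$.

### 2.3 Local Label Differential Privacy

For $\epsilon\in(0,\infty]$, randomized response releases $\widetilde Y=Y$ with probability $e^\epsilon/(1+e^\epsilon)$, and $\widetilde Y=-Y$ otherwise. Put $\widetilde Z=(\widetilde Y+1)/2$ and $\widetilde\eta(\boldsymbol x)=\mathbb E(\widetilde Z\mid\boldsymbol X=\boldsymbol x)$. Then

$$\widetilde\eta-\tfrac12=\kappa_\epsilon\big(\eta-\tfrac12\big). \tag{2}$$

The learner observes a set $\widetilde{\mathcal D}$ of $n$ independent copies $(\boldsymbol x_i,\widetilde z_i)$ of $(\boldsymbol X,\widetilde Z)$. Given a network class $\mathcal F$, it takes any measurable choice of

$$\widetilde f_{nn}\in\mathop{\arg\min}_{f\in\mathcal F}\frac1n\sum_{i=1}^n\big(f(\boldsymbol x_i)-\widetilde z_i\big)^2,\qquad\widetilde s_{nn}=\operatorname{sign}\big(\widetilde f_{nn}-\tfrac12\big). \tag{3}$$

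## 3 Differentially Private Learning

Write $\mathcal E(f)=\|f-\widetilde\eta\|_{L^2(\mu)}^2$. The first lemma converts regression error on private labels into excess risk on clean labels.

**Lemma 1.** *Under Assumption 1, every measurable $f$ satisfies*

$$D\big(\operatorname{sign}(f-\tfrac12)\big)\le(c+8)\big(\kappa_\epsilon^{-2}\mathcal E(f)\big)^{\frac{\gamma+1}{\gamma+2}}.$$

Clipping does not change the plug-in classifier. It therefore suffices to control the clipped minimizer $\bar f_{nn}$.

**Lemma 2.** *If $\mathcal F=\mathcal F(L,N,P,1,V)$ with $L,N,P\ge1$, then*

$$\mathbb E\,\mathcal E(\bar f_{nn})\lesssim\inf_{f\in\mathcal F}\mathcal E(f)+\frac{P\big(L\log(N+p)+\log n\big)}n.$$

The constant in Lemma 2 is absolute. In particular, no upper bound on $V$ is needed.

## 4 Deep Learning with Local Label Differential Privacy

### 4.1 Network Construction

We describe networks as short programs. Fix integers $N\ge2$ and $1\le\ell\le N$.

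**Definition 1.** *A program starts from $O(1)$ input variables. Each step defines a new variable $\sum_iw_i\sigma(\lambda_i)$, where the sum has $O(N)$ terms, each $\lambda_i$ is an affine function of $O(1)$ earlier variables, and all coefficients are at most $N^{O(1)}$ in absolute value. The last variable is the output.*

Since $u=\sigma(u)-\sigma(-u)$, a step may contain linear terms. Absolute values and clipping are also single steps.

**Lemma 3.** *A program with $O(\ell)$ steps is computed by a ReLU network with depth $O(\ell)$, width $O(N)$ and $O(N\ell)$ nonzero parameters, all in $[-1,1]$.*

Such a program can store $N\ell^2$ numbers.

**Lemma 4.** *Fix an integer $A\ge1$, and let $v_i\in[0,1]$ for $0\le i<N\ell^2$. There is a program with $O(\ell)$ steps that maps each such integer $i$ to a number in $[0,1]$ within $N^{-A}$ of $v_i$. The implied constants depend only on $A$.*

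Storing Taylor coefficients in this way gives the approximation bound.

**Lemma 5.** *Let $\ell=\lceil\log_2N\rceil$. For every $\pi\in\mathcal P_{\gamma,\beta}$, some program with $O(\ell)$ steps computes a function $g:[0,1]^p\to[0,1]$ with*

$$\|g-\eta\|^2_{L^2(\mu)}\lesssim(N\ell^2)^{-2\beta/p}.$$

### 4.2 Excess Risk Bounds

A minimax lower bound requires some condition on the class: if $M\le1/2$, the constant classifier $-1$ is always optimal. Xu et al. leave this implicit. We use the following condition, in which $M_1=M_1(\beta,p)$ is the constant defined after (6) in the Appendix.

**Assumption 2.** *There is $a\in(0,1]$ such that $M\ge1/2+aM_1$, and either $a=1$ or $ca^\gamma\ge1$.*

This holds for every $c$ once $M$ is large. For finite $\gamma$, it also holds for every $M>1/2$ once $c$ is large.

**Theorem 1.** *Let $m=n\kappa_\epsilon^2/\log n\ge2$. In (3), take $\mathcal F=\mathcal F(L_n,N_n,P_n,1,V_n)$ with $V_n\ge1$ and*

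$$L_n\asymp\log m,\qquad N_n\asymp\frac{m^{p/(2\beta+p)}}{\log^2m},\qquad P_n\asymp N_n\log m, \tag{4}$$

*where the constants in (4) are sufficiently large. Under Assumption 2, every minimizer satisfies*

$$\Big(\frac1{n\kappa_\epsilon^2}\Big)^{\frac{\beta(\gamma+1)}{\beta(\gamma+2)+p}}\lesssim\sup_{\pi\in\mathcal P_{\gamma,\beta}}\mathbb E\big[R(\widetilde s_{nn})-R(f^*)\big]\lesssim\Big(\frac{\log n}{n\kappa_\epsilon^2}\Big)^{\frac{2\beta(\gamma+1)}{(2\beta+p)(\gamma+2)}}. \tag{5}$$

*The upper bound does not need Assumption 2. The lower bound holds for every classifier built from $\widetilde{\mathcal D}$ as soon as $n\kappa_\epsilon^2\ge1$. If $\epsilon\gtrsim n^{-1/2+\zeta}$ for some $\zeta>0$, the supremum in (5) tends to zero.*

The ranges of $n$ lose nothing: the upper bound is trivial for $m<2$, and the lower bound cannot hold as $n\kappa_\epsilon^2\to0$.

Display (5) is exactly the conclusion of Theorem 2 of Xu et al. (2023). The orders of $L_n$ and $P_n/N_n$ in (4) are those used in their proof. They agree with the order $\log(\kappa_\epsilon n/\log n)$ in their statement whenever $\epsilon\gtrsim n^{-1/2+\zeta}$.

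The width is different. Their statement has $N_n\asymp(\kappa_\epsilon n/\log n)^{2p/(2\beta+p)}$, while their proof uses $N_n\asymp m^{p/(2\beta+p)}$. The upper bound is false for both choices, because least squares overfits.

**Proposition 1.** *Fix $\epsilon$, let $\gamma<\infty$, and let Assumption 2 hold. Replace (4) by $L_n\gtrsim\log n$, $N_n\gtrsim m^{p/(2\beta+p)}$ and $P_n\gtrsim N_n\log n$, with any positive constants. Then, for large $n$, every minimizer satisfies*

$$\sup_{\pi\in\mathcal P_{\gamma,\beta}}\mathbb E\,D(\widetilde s_{nn})\gtrsim(\log n)^{\frac{\gamma+1}{\gamma+2}}\Big(\frac{\log n}{n\kappa_\epsilon^2}\Big)^{\frac{2\beta(\gamma+1)}{(2\beta+p)(\gamma+2)}}.$$

Proposition 1 only justifies the correction and is not used to prove Theorem 1. For $N_n\asymp m^{p/(2\beta+p)}$ the failure is logarithmic. Our proof of Theorem 1 applies to that width with the estimation term multiplied by $\log^2m$. It gives the upper bound with an extra factor $(\log m)^{2(\gamma+1)/(\gamma+2)}$, and hence the same consistency conclusion.

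## A Appendix

**Proof of Lemma 1:** Put $\Delta=\kappa_\epsilon^{-2}\mathcal E(f)$. Where the classifier differs from $f^*$, the number $1/2$ lies between $f$ and $\widetilde\eta$, so $\kappa_\epsilon|2\eta-1|\le2|f-\widetilde\eta|$ by (2). Split (1) at $|2\eta-1|=t\in(0,1)$, and above that level use $|2\eta-1|\le(2\eta-1)^2/t$. This gives

$$D\le ct^{\gamma+1}+4\Delta/t.$$

For $0<\Delta\le1$, take $t=\frac12\Delta^{1/(\gamma+2)}$. For $\Delta=0$, let $t\to0$. For $\Delta>1$, use $D\le1$. □

**Proof of Lemma 2:** *Rounding.* Let $W=\max\{N,p\}+1$ and $\delta=1/(n(L+1)W^{L+1})$. Round each parameter of a network toward zero to a multiple of $\delta$. By induction, the values in layer $l$ of either network are at most $W^l$ in absolute value. The rounding error in that layer thus satisfies $e_l\le We_{l-1}+\delta W^l$, so $e_l\le l\delta W^l$, and the output changes by at most $1/n$.

A rounded network is specified by its depth and $P$ pairs (position, value), with at most $(L+1)W^2$ positions and $3/\delta$ values. The set $\mathcal G$ of clipped rounded networks therefore has

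$$\log|\mathcal G|\lesssim P(L\log W+\log n).$$

*Exponential moment.* Let $\mathcal E_n(f)$ be the sample mean of

$$\xi_f=(f(\boldsymbol X)-\widetilde Z)^2-(\widetilde\eta(\boldsymbol X)-\widetilde Z)^2,$$

whose expectation is $\mathcal E(f)$. For $g\in\mathcal G$, we have $|\xi_g|\le1$ and $|\xi_g|\le2|g-\widetilde\eta|(\boldsymbol X)$. Since $e^{-u}\le1-u+u^2$ on $[-1,1]$,

$$\mathbb Ee^{-\xi_g/8}\le1-\frac{\mathcal E(g)}8+\frac{\mathcal E(g)}{16}\le e^{-\mathcal E(g)/16}.$$

By independence, $\mathbb E\exp\{\frac n{16}(\mathcal E(g)-2\mathcal E_n(g))\}\le1$. Summing over $\mathcal G$ and applying Jensen's inequality gives

$$\mathbb E\max_{g\in\mathcal G}\big(\mathcal E(g)-2\mathcal E_n(g)\big)\le\frac{16\log|\mathcal G|}n.$$

On $[0,1]$-valued functions, both $\mathcal E$ and $\mathcal E_n$ are $2$-Lipschitz in the supremum norm. Hence

$$\mathbb E\,\mathcal E(\bar f_{nn})\le2\,\mathbb E\,\mathcal E_n(\bar f_{nn})+\frac{16\log|\mathcal G|+6}n.$$

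Finally, $\mathcal E_n(\bar f_{nn})\le\mathcal E_n(\widetilde f_{nn})\le\mathcal E_n(f)$ for each fixed $f\in\mathcal F$, and $\mathbb E\,\mathcal E_n(f)=\mathcal E(f)$. □

**Proof of Lemma 3:** Let $N^k$ bound all coefficients, where $k=O(1)$ is an integer. Dividing every $w_i$ and $\lambda_i$ in a step by $N^k$ divides its result by $N^{2k}$. Restore the result with $2k$ extra steps

$$u\mapsto\sum_{i=1}^N\big(\sigma(u)-\sigma(-u)\big)=Nu.$$

All coefficients now lie in $[-1,1]$, and there are still $O(\ell)$ steps.

Hold each variable $u$ in two units $\sigma(u),\sigma(-u)$, and copy these to all later layers. A step takes one layer for the $\sigma(\lambda_i)$ and one to hold the new variable. Each layer has $O(N+\ell)=O(N)$ units and nonzero parameters. □

**Proof of Lemma 4:** The zigzag map $T(u)=\operatorname{dist}(Nu,2\mathbb Z)$ on $[0,1]$ has $N$ linear pieces, each onto $[0,1]$, and is computed in one step. Its $A$-fold iterate $S$ maps each interval $[kN^{-A},(k+1)N^{-A}]\subset[0,1]$ onto $[0,1]$. So every point of $[0,1]$ has an $S$-preimage within $N^{-A}$ of any prescribed point of $[0,1]$.

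Let $J=N\ell$. For each $0\le j<J$, start at $v_{(\ell-1)J+j}$ and take $\ell-1$ successive preimages to obtain $u_j\in[0,1]$ with

$$|S^r(u_j)-v_{rJ+j}|\le N^{-A}\qquad(0\le r<\ell).$$

On input $i=rJ+j$, the program first computes

$$r=\sum_{k=1}^{\ell-1}\big(\sigma(i-kJ+1)-\sigma(i-kJ)\big),\qquad j=i-rJ.$$

The piecewise linear interpolant of $j\mapsto u_j$ has the form $u_0+\sum_{k=0}^{J-2}w_k\sigma(j-k)$ with $|w_k|\le2$. Accumulate this sum in $\ell$ steps, adding at most $N$ terms each time. Next compute $S^k(u_j)$ and $|r-k|$ for all $0\le k<\ell$, in $O(\ell)$ steps. The last step is

$$\sum_{k=0}^{\ell-1}\sigma\big(S^k(u_j)-|r-k|\big)=S^r(u_j).\qquad\square$$

**Proof of Lemma 5:** Put $K=N\ell^2\le N^3$, $A=\lceil3+6\beta/p\rceil$, $\delta=N^{-A}$ and $b=A\ell$. Then $2^{-b}\le\delta\le b\delta\lesssim K^{-2\beta/p}$.

*Digits.* For a shift $\tau\in[0,1)$, let $\boldsymbol y=(\boldsymbol x+\tau\mathbf 1)/2\in[0,1)^p$. For each coordinate $y$, set $u_0=y$ and compute, for $1\le t\le b$,

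$$d_t=\sigma\Big(\frac{2u_{t-1}-1}\delta\Big)-\sigma\Big(\frac{2u_{t-1}-1}\delta-1\Big),\qquad u_t=2u_{t-1}-d_t.$$

Call $\boldsymbol x$ *good* if the fractional part of $2^ty$ is at least $\delta$ for all $1\le t\le b$ and all coordinates $y$. For good $\boldsymbol x$, induction shows that $u_t$ is this fractional part and $d_t$ is the $t$-th binary digit of $y$. Indeed, $2u_{t-1}-1$ is negative when that digit is $0$, and at least $\delta$ when it is $1$.

If $\tau$ is uniform, each of these fractional parts is uniform. By Fubini's theorem, we can fix $\tau$ so that the points that are not good have $\mu$-measure at most $pb\delta$.

*Coefficients.* Let $k=\lfloor p^{-1}\log_2K\rfloor\le b$. The first $k$ digits of all coordinates of $\boldsymbol y$ form an integer $i<K$, which is linear in the digits. The points $\boldsymbol x$ with a given $i$ form a cell of diameter $O(K^{-1/p})$. In each nonempty cell, take the Taylor polynomial of $\eta$ at one of its points and expand it in monomials:

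$$C\sum_{|\boldsymbol\alpha|\le\lfloor\beta\rfloor}(2v_{i,\boldsymbol\alpha}-1)\boldsymbol x^{\boldsymbol\alpha},\qquad v_{i,\boldsymbol\alpha}\in[0,1],\quad C=C(\beta,p,M).$$

On the cell, this is within $O(K^{-\beta/p})$ of $\eta$. Apply Lemma 4 once for each $\boldsymbol\alpha$, with unused entries set to zero, to compute $\widehat v_{\boldsymbol\alpha}\in[0,1]$ within $\delta$ of $v_{i,\boldsymbol\alpha}$.

*Evaluation.* Let $\boldsymbol x$ be good, let $\widehat{\boldsymbol y}$ be $\boldsymbol y$ truncated to $b$ digits, and put $\widehat{\boldsymbol x}=2\widehat{\boldsymbol y}-\tau\mathbf 1$. Since $\|\widehat{\boldsymbol x}-\boldsymbol x\|_\infty\le2\delta$,

$$C\sum_{\boldsymbol\alpha}(2\widehat v_{\boldsymbol\alpha}-1)\widehat{\boldsymbol x}^{\boldsymbol\alpha}=\eta(\boldsymbol x)+O(K^{-\beta/p}).$$

The vector $\widehat{\boldsymbol x}$ is affine in the digits. The left side is therefore a fixed linear combination, with bounded coefficients, of $O(\ell^{\lfloor\beta\rfloor})=O(N)$ products $v\,d^{(1)}\cdots d^{(r)}$. Here $v$ is $1$ or some $\widehat v_{\boldsymbol\alpha}$, each $d^{(j)}$ is a digit, and $0\le r\le\lfloor\beta\rfloor$. Each product is a single ReLU:

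$$v\,d^{(1)}\cdots d^{(r)}=\sigma\big(v+d^{(1)}+\dots+d^{(r)}-r\big).$$

So one step computes the sum. Clip the result to obtain $g$. The program has $O(\ell)$ steps, and $\|g-\eta\|_{L^2(\mu)}^2\lesssim K^{-2\beta/p}+pb\delta\lesssim K^{-2\beta/p}$. □

**Proof of Theorem 1:**

**Upper bound.** Let $N=2+\lfloor m^{p/(2\beta+p)}/\log^2m\rfloor$ and $\ell=\lceil\log_2N\rceil$. Then $\ell\asymp\log m$ and $N\ell^2\asymp m^{p/(2\beta+p)}$. Take $g$ from Lemma 5 and append the step $f=\frac12+\kappa_\epsilon(g-\frac12)$, which has values in $[0,1]$. By Lemma 3 and (4), $f\in\mathcal F$. By (2),

$$\mathcal E(f)=\kappa_\epsilon^2\|g-\eta\|_{L^2(\mu)}^2\lesssim\kappa_\epsilon^2m^{-2\beta/(2\beta+p)}.$$

Since $2\le m\le n$, the second term in Lemma 2 is of order

$$\frac{N\ell(\ell^2+\log n)}n\lesssim\frac{N\ell^2\log n}n\asymp\kappa_\epsilon^2m^{-2\beta/(2\beta+p)}.$$

Thus $\kappa_\epsilon^{-2}\,\mathbb E\,\mathcal E(\bar f_{nn})\lesssim m^{-2\beta/(2\beta+p)}$, uniformly in $\pi$. Lemma 1 and Jensen's inequality give the upper bound. As $\kappa_\epsilon\asymp\min\{\epsilon,1\}$, the condition $\epsilon\gtrsim n^{-1/2+\zeta}$ implies $m\to\infty$, which gives consistency.

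**Lower bound.** *A family of laws.* Fix a smooth $\varphi:\mathbb R^p\to[0,1]$ that equals $1$ for $\|\boldsymbol x\|_\infty\le1/8$ and $0$ for $\|\boldsymbol x\|_\infty\ge1/4$. For an integer $q\ge1$, let $G_q=\{0,\frac1{2q},\dots,\frac{q-1}{2q}\}^p$. For $0<h\le q^{-\beta}$ and $\omega\in\{-1,1\}^{G_q}$, define

$$2\eta_\omega(\boldsymbol x)-1=a\Big[\varphi(\boldsymbol x-\mathbf 1)+h\sum_{\boldsymbol u\in G_q}\omega_{\boldsymbol u}\,\varphi\big(q(\boldsymbol x-\boldsymbol u)\big)\Big]. \tag{6}$$

The bumps do not overlap, so $0\le\eta_\omega\le1$. The derivatives of order $j$ of the second term in brackets are $O(q^{j-\beta})$. For $k=\lfloor\beta\rfloor$, those of order $k$ therefore vary by $O(q^{k-\beta}\min\{1,qt\})=O(t^{\beta-k})$ over a distance $t$. Hence the bracket has Hölder norm at most some $2M_1$ depending only on $\beta$ and $p$. It follows that $\eta_\omega$ has norm at most $1/2+aM_1\le M$.

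Let $c_0=\min\{c,1/4\}$, so that $c_0\le ca^\gamma$ by Assumption 2. Suppose that

$$\mu\text{ puts total mass at most }c_0h^\gamma\text{ on points with }|2\eta_\omega-1|=ah,\text{ and the rest on }\mathbf 1. \tag{7}$$

Then $\mu(|2\eta_\omega-1|\le t)$ is zero for $t<ah$, and at most $c(ah)^\gamma\le ct^\gamma$ for $ah\le t<a$. For $a\le t<1$, Assumption 2 gives $ct^\gamma\ge1$. So the law belongs to $\mathcal P_{\gamma,\beta}$.

*Testing.* Choose

$$q=\Big\lfloor(n\kappa_\epsilon^2)^{\frac1{\beta(\gamma+2)+p}}\Big\rfloor,\qquad h=q^{-\beta},\qquad w=\frac{c_0}{n\kappa_\epsilon^2h^2}.$$

Put mass $w$ on each point of $G_q$ and the rest on $\mathbf 1$. Then $q^pw\le c_0h^\gamma$, so (7) holds. This includes $\gamma=\infty$, where $q=h=1$.

Let $Q_+$ and $Q_-$ be the laws of $\widetilde{\mathcal D}$ under two sign vectors that differ only at $\boldsymbol u$, with $\omega_{\boldsymbol u}=1$ and $\omega_{\boldsymbol u}=-1$ respectively. Summing over the finitely many possible samples,

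$$\sum\sqrt{Q_+Q_-}=\Big(1-w+w\sqrt{1-(\kappa_\epsilon ah)^2}\Big)^n\ge\Big(1-\frac{c_0}n\Big)^n\ge\frac34.$$

For any classifier $\widehat s$ built from $\widetilde{\mathcal D}$, the Cauchy–Schwarz inequality gives

$$Q_+\big(\widehat s(\boldsymbol u)\ne1\big)+Q_-\big(\widehat s(\boldsymbol u)\ne-1\big)\ge\sum\min\{Q_+,Q_-\}\ge\frac12\Big(\sum\sqrt{Q_+Q_-}\Big)^2\ge\frac14.$$

For uniform $\omega$, each point of $G_q$ is thus misclassified with probability at least $1/8$. By (1),

$$\max_\omega\mathbb E\,D(\widehat s)\ge\frac{q^pw\,ah}8=\frac{ac_0\,q^{p+\beta}}{8n\kappa_\epsilon^2}\asymp(n\kappa_\epsilon^2)^{-\frac{\beta(\gamma+1)}{\beta(\gamma+2)+p}}.\qquad\square$$

**Proof of Proposition 1:** Fix an integer $A>2(2\beta+p)/p$. For a small constant $\rho>0$, let

$$N=\lfloor\rho\,m^{p/(2\beta+p)}\rfloor,\qquad\ell=\lfloor\rho\log n\rfloor,\qquad K=\lfloor(N\ell^2-1)/8\rfloor.$$

For large $n$, we have $\ell\le N$ and $N^{-A}\le n^{-2}$. Also $K/n\asymp m^{-2\beta/(2\beta+p)}\log n\to0$.

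Put $\boldsymbol u_i=\frac i{8K}\mathbf 1$ for $0\le i\le8K$. Apply Lemma 4 to $8K$ times the first coordinate of the input, and clip the output. By Lemma 3, if $\rho$ is small enough, $\mathcal F$ can match any values in $[0,1]$ at these points to within $n^{-2}$.

In (6), take $q=1$, $\omega=1$ and $h=(K/n)^{1/(\gamma+2)}$. Put mass $w=c_0h^\gamma/K$ on each of $\boldsymbol u_1,\dots,\boldsymbol u_K$ and the rest on $\boldsymbol u_{8K}=\mathbf 1$. Then (7) holds, and $nwh^2=c_0$.

Suppose that $\boldsymbol u_i$ is observed $n_i\ge1$ times, with mean response $\bar z_i$. Up to a term independent of $f$, the objective in (3) equals

$$\frac1n\sum_in_i\big(f(\boldsymbol u_i)-\bar z_i\big)^2.$$

Its minimum is at most $n^{-4}$. Every minimizer therefore satisfies $|\widetilde f_{nn}(\boldsymbol u_i)-\bar z_i|\le n^{-3/2}<1/(2n)$ at each observed point.

For $1\le i\le K$, let $U_i$ be the sum of the private $\pm1$ labels observed at $\boldsymbol u_i$. If $U_i<0$, then $\bar z_i\le1/2-1/(2n)$, so $\widetilde s_{nn}(\boldsymbol u_i)=-1\ne f^*(\boldsymbol u_i)$.

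The $U_i$ have a common law. Each is a sum of $n$ i.i.d. variables bounded by $1$, with total mean $nw\kappa_\epsilon ah$ and total variance asymptotic to $nw=c_0/h^2\to\infty$. By the Lindeberg central limit theorem, $\mathbb P(U_i<0)\to\Phi(-\kappa_\epsilon a\sqrt{c_0})>0$, where $\Phi$ is the standard normal distribution function. By (1),

$$\mathbb E\,D(\widetilde s_{nn})\gtrsim Kwh=c_0\Big(\frac Kn\Big)^{\frac{\gamma+1}{\gamma+2}}\asymp\Big(m^{-\frac{2\beta}{2\beta+p}}\log n\Big)^{\frac{\gamma+1}{\gamma+2}}.\qquad\square$$
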